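# Additive Approximation of Minimum Cost Coded Multicast without Per-Receiver Messages

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the control traffic needed to select a coding subgraph for one multicast session on a directed network with convex link costs and concave utility. The standard distributed algorithms exchange one marginal cost per receiver on each link. We show that this feedback can itself be network coded. Let the network have $N$ nodes, all within $L$ hops of the source, and let $R$ be the maximal rate. We assume synchronous rounds, with messages and cost values of $O(\log(N/\varepsilon))$ bits. Our randomized algorithm stops after $L\,\varepsilon^{-13}\operatorname{polylog}(N/\varepsilon)$ rounds for any number of receivers. Given an additive slack of $\varepsilon R$ on each link, it matches with high probability the net utility of every scheme in which each receiver's mean path length is at most $L$. For $L=N-1$ this is the unrestricted optimum. We also show that the slack cannot be removed. With $k$ receivers, exact optimization requires $k/\operatorname{polylog}k$ bits on some link, as does optimization with a multiplicative slack of $1+c/\log k$ for a constant $c>0$.

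## I. INTRODUCTION

Network coding lets the receivers of a multicast session share links without competing for them. A rate is achievable as soon as every receiver separately has a flow of that value [2], and random linear codes achieve it [3], [4]. The load of a link is therefore the maximum of the receivers' virtual flows, and the cheapest coding subgraph solves a convex program. Lun et al. [5] gave distributed methods for this program. Xi and Yeh [1] added congestion control and developed node-based primal algorithms in the tradition of Gallager [6]. Related rate control schemes appear in [7].

In these algorithms the data traffic on a link is a maximum over the receivers, but the control traffic is a sum. With $k$ receivers, a link stores $k$ virtual flows, routing fractions or prices, and carries $k$ numbers per iteration. This is a serious burden for the large groups that multicast is meant to serve. It also appears intrinsic, because the program has $k$ variables on every link. Improving the convergence rate does not remove it.

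We show that the burden can be removed. Our algorithm solves the joint congestion control and subgraph problem of [1], up to an additive slack on each link, without computing any virtual flow. No message or stored variable at a relay is indexed by a receiver. The number of rounds is linear in the hop bound $L$, polynomial in the inverse slack, and polylogarithmic in the size of the network (Theorem 1). For linear costs of comparable size and groups of size proportional to the number of links, this gives a $(1+\varepsilon)$-approximation with no slack (Corollary 1). In general, exact solutions and small multiplicative slack both require nearly linear traffic in $k$ (Theorem 2).

Our starting point is a feature of the smoothed costs in [1]. The marginal cost that a link presents to a receiver depends on that receiver only through its own flow on the link. All receivers thus face one price schedule, and a link needs only a weighted count of the receivers that buy each unit of it. We turn prices into delays in a random convolutional code. The order of the determinant of a receiver's transfer matrix then gives the price of its cheapest flow. The receivers send the inverses of their matrices upstream, and relays add them. From the sum, each link estimates its counts.

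The closest earlier work is the coded feedback method of Wang [8] and of Wang and Lin [9]. It sends coding vectors backward through a network code to find maximum flows and minimum cuts, and [9] applies it to resource allocation. The idea of a backward coded pass is theirs. Cheung, Lau and Leung [10] compute connectivities to many targets with one code, and we use the low-rank form of such codes due to Akmal and Jin [11]. Small minimum-cost flows are computed algebraically in [12], and for all targets by a centralized algorithm in [13]. Hop-bounded flows are computed with short messages in [14], for a different problem in which flows add on a link. The centralized directed multicommodity algorithm of [15] takes time linear in the number of commodities. To our knowledge, no earlier algorithm for minimum-cost coded multicast on general directed networks has a per-link communication guarantee that avoids polynomial dependence on both $k$ and the network size, even with additive slack and small $L$.

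We also use several standard tools:

- reverse differentiation of determinants [16], [17];
- conditional gradient steps on exponential potentials [18], [19];
- the threshold argument of the isolation lemma [20], with memoryless shifts as in [21];
- counting by subsampling [22].

## II. PROBLEM FORMULATION

The network is a simple directed graph $(\mathcal N,\mathcal E)$ with $N$ nodes and $m$ links. It may have cycles. There is a source $s$ and a set $\mathcal W\subseteq\mathcal N\setminus\{s\}$ of $k\ge1$ receivers. We normalize the maximal rate to $R=1$.

The utility $U:[0,1]\to\mathbb R$ is concave and nondecreasing. Each link cost $D_e:[0,1]\to[0,\infty]$ is convex and nondecreasing, with $D_e(0)=0$. Infinite values express capacities.

A vector $F=(F_e)$ *supports* rate $r$ if for each $w\in\mathcal W$ there is an $s$–$w$ flow $f(w)\le F$ of value $r$. Equivalently, every cut separating $s$ from a receiver has $F$-capacity at least $r$. Network coding achieves such a rate on $F$ asymptotically [2]. A scalar added to a vector is added to every entry.

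Fix an integer $L\le N-1$ such that every node is reachable from $s$ by a directed path of at most $L$ links. An *$L$-scheme* is a pair $(r,F)\in[0,1]\times[0,1]^{\mathcal E}$ in which $F$ supports $r$ by flows with $\|f(w)\|_1\le Lr$. In other words, each virtual session has mean path length at most $L$. Define

$$\mathrm{OPT}_L=\sup\Big\{U(r)-\sum_e D_e(F_e):\ (r,F)\text{ is an }L\text{-scheme}\Big\}.$$

Cycles can be removed from flows, so $\mathrm{OPT}_{N-1}$ is the optimum of the problem in [1].

Let $\varepsilon\in(0,1/2]$ and $\delta=1/\lceil 8/\varepsilon\rceil$. Computation proceeds in synchronous rounds. In each round, the endpoints of a link may exchange $O(\log(N/\varepsilon))$ control bits in both directions. Local computation is free and randomness is private. A node knows $N$, $L$, $\varepsilon$, its own role, and the costs of its outgoing links. The source also knows $U$.

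We assume that the finite values of $U$ and $D_e$ at multiples of $\delta$ are, in a common unit, integers of $O(\log(N/\varepsilon))$ bits. No smoothness is assumed. The notation $\tilde O$ hides powers of $\log(N/\varepsilon)$.

**Theorem 1:** In this model there is a randomized algorithm that stops after $\tilde O(L/\varepsilon^{13})$ rounds. It outputs a rate $r\in[0,1]$ at the source and a number $G_e\in[0,1]$ at the tail of each link. The vector $G+\varepsilon$ always supports $r$, and with probability at least $1-1/N$,

$$U(r)-\sum_eD_e(G_e)\ \ge\ \mathrm{OPT}_L. \tag{1}$$

Thus the objective is at least optimal, and each coupling constraint $f_e(w)\le G_e$ holds to within $\varepsilon$. This is the type of guarantee obtained by rounding an exact optimum up to whole packets in generations of $1/\varepsilon$ packets. Our slack, however, may also fall on links that the optimum leaves unused. It can be charged to the optimum when the group is large.

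**Corollary 1:** Let $D_e(F_e)=\gamma_eF_e$, with positive integers $\gamma_e$ of $O(\log N)$ bits. Let $C_L$ be the least cost of an $L$-scheme of rate 1, and put $\mu=\sum_e\gamma_e/(k\min_e\gamma_e)$. With probability at least $1-1/N$, a subgraph that supports rate 1 and costs at most $(1+\varepsilon)C_L$ is found in $\tilde O(L(\mu/\varepsilon)^{13})$ rounds.

*Proof:* Compute $\gamma=\sum_e\gamma_e$ and $\mu$ on a breadth-first tree. Apply Theorem 1 with $U(r)=\gamma r$ and slack $\varepsilon/\mu$. Every cut contains a link, so $G+\varepsilon/\mu+1-r$ supports rate 1. This remains true after its entries are truncated at 1. By (1), its cost is at most $C_L+\varepsilon\gamma/\mu=C_L+\varepsilon k\min_e\gamma_e$. The links entering each receiver must carry total rate at least 1, so $C_L\ge k\min_e\gamma_e$. $\square$

To prove Theorem 1, we first absorb congestion control into the network, using an overflow link as in [1]. Build a directed breadth-first tree from $s$, and let each node $i$ simulate a copy $i'$. Add the following links:

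- an overflow link $(s,s')$ with cost $D_{ss'}(y)=U(1)-U(1-y)$;
- a zero-cost link $(i',j')$ for each tree link $(i,j)$;
- a zero-cost link $(w',w)$ for each receiver $w$.

An $L$-scheme of rate $r$ extends to an $(L+2)$-scheme of rate 1 by sending $1-r$ through the copies. The cost of the extension is $U(1)$ minus the net utility of the scheme. Simulating the extended network costs a constant factor in rounds. Through the end of Section IV, the symbols $\mathcal E,m,L$ refer to the extended network unless stated otherwise.

We next turn the cost into a constraint. For $1\le n\le1/\delta$ with $D_e(n\delta)<\infty$, let $\kappa_{en}=D_e(n\delta)-D_e((n-1)\delta)$. For an integer budget $B\ge0$, define

$$K_B=\Big\{G:\ G_e=\delta\sum_n z_{en},\quad 0\le z_{en}\le1,\quad \sum_{e,n}\kappa_{en}z_{en}\le B\Big\}.$$

This is a convex subset of $[0,1]^{\mathcal E}$ containing 0. The increments $\kappa_{en}$ are nondecreasing in $n$, and a convex function lies below its chords. Hence $\sum_eD_e(G_e)\le B$ for all $G\in K_B$.

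Let $\mathcal P_w$ be the set of $s$–$w$ flows of value 1 with entries in $[0,1]$. Call $B$ *adequate* if there are $G^*\in K_B$ and $f^*(w)\in\mathcal P_w$ such that

$$f^*(w)\le G^*+\delta,\qquad \|f^*(w)\|_1\le L\qquad\text{for all }w\in\mathcal W. \tag{2}$$

Any budget larger than an adequate one is adequate. If an extended scheme of finite cost is rounded down to multiples of $\delta$, the resulting cost is an adequate budget. So the least adequate budget satisfies

$$B_{\min}\le U(1)-\mathrm{OPT}, \tag{3}$$

where $\mathrm{OPT}$ is the right side of (1) for the original network.

## III. LINK-BASED OPTIMIZATION VARIABLES AND OPTIMALITY CONDITIONS

The only optimization variable is a vector $F\in[0,1]^{\mathcal E}$, with one entry per link. We use the parameters

$$\Lambda=\lceil C\ln(N/\varepsilon)\rceil,\qquad \beta=\Lambda/\delta,\qquad h=(4\Lambda\beta)^2,\qquad \eta=1/h,\qquad\theta=\beta\eta.$$

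Note that $\theta^2=\eta/(16\Lambda^2)$. The constant $C$ is chosen so large that $2^{-\Lambda/6}$ is small compared with the reciprocal of each of the finitely many polynomials in $N$, $1/\varepsilon$ and $\Lambda$ that occur below.

For a flow $f$, define

$$q_e(F,f)=\exp\big(\beta(f_e-F_e-2\delta)\big),\qquad H(F,f)=\sum_eq_e(F,f)+\frac{\|f\|_1}{L}.$$

The function $H$ is the same for all receivers. The potentials of a receiver and of the session are

$$\Phi_w(F)=\min_{f\in\mathcal P_w}H(F,f),\qquad \Omega(F)=\sum_{w}e^{\Phi_w(F)}.$$

Call $F$ *safe* if $\Phi_w(F)\le\Lambda$ for all $w$. Call $f\in\mathcal P_w$ a *response* of $w$ if $H(F,f)\le\Phi_w(F)+\eta$. Given responses $f(w)$, the *aggregate marginal cost* is the vector

$$p=\sum_we^{\Phi_w(F)}\,q(F,f(w)). \tag{4}$$

If $F$ is safe and $f$ is a response, then $q=q(F,f)$ satisfies

$$\|q\|_1\le2\Lambda,\qquad\theta^2\|q\|_1\le\eta. \tag{5}$$

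The first lemma is an approximate first-order optimality condition. It says that every receiver with a large potential gains when $F$ moves toward $G^*$.

**Lemma 1:** Let $B$ be adequate, let $F$ be safe, and let $f$ be a response of $w$. Then
$$\beta\langle q(F,f),G^*-F\rangle\ge\Phi_w(F)-4.$$

*Proof:* Write $q=q(F,f)$ and $f^*=f^*(w)$. The flow $f'=f+\eta(f^*-f)$ lies in $\mathcal P_w$. By (5) and the bound $e^y\le1+y+y^2$ for $|y|\le1$,

$$H(F,f)-\eta\le H(F,f')\le H(F,f)+\theta\langle q,f^*-f\rangle+\eta+\eta\Big(1-\frac{\|f\|_1}{L}\Big).$$

Hence $\beta\langle q,f^*-f\rangle\ge\|f\|_1/L-3$. By (2),

$$\beta(G^*_e-F_e)\ge\beta(f^*_e-f_e)+\ln q_e+\Lambda.$$

Multiply by $q_e$, sum over $e$, and use $y(\ln y+\Lambda)\ge y-e^{-\Lambda}$ for $y>0$. This gives

$$\beta\langle q,G^*-F\rangle\ge\frac{\|f\|_1}{L}-3+\|q\|_1-me^{-\Lambda}\ge H(F,f)-4\ge\Phi_w(F)-4.\qquad\square$$

The second lemma shows that an estimate of $p$ suffices to move toward the budget set while controlling all receivers at once.

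**Lemma 2:** Let $B$ be adequate, let $F$ be safe, and let $p$ be given by (4). For any vector $\hat p$, let $G$ maximize $\langle\hat p,G\rangle$ over $K_B$, and put $F'=(1-\eta)F+\eta G$. Then

$$\Omega(F')\le(1-2\eta)\Omega(F)+\eta e^8k+\eta\beta\|\hat p-p\|_1 .$$

*Proof:* Write $\Phi_w=\Phi_w(F)$. Evaluating $H(F',\cdot)$ at $f(w)$ and using (5) gives $\Phi_w(F')\le\Phi_w+y_w$, where

$$y_w=2\eta-\theta\langle q(F,f(w)),G-F\rangle.$$

We have $|y_w|\le4\Lambda\theta=\sqrt\eta$, so $e^{y_w}\le1+y_w+\eta$. Therefore

$$\Omega(F')\le(1+3\eta)\Omega(F)-\theta\langle p,G-F\rangle.$$

Since $\langle\hat p,G-G^*\rangle\ge0$ and $\|G-G^*\|_\infty\le1$, we have $\langle p,G-G^*\rangle\ge-\|\hat p-p\|_1$. Lemma 1 gives $\theta\langle p,G^*-F\rangle\ge\eta\sum_we^{\Phi_w}(\Phi_w-4)$. Together these yield

$$\Omega(F')\le(1-2\eta)\Omega(F)+\eta\sum_we^{\Phi_w}(9-\Phi_w)+\theta\|\hat p-p\|_1 .$$

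Finally, $e^y(9-y)\le e^8$ for all real $y$. $\square$

## IV. NODE-BASED DISTRIBUTED ALGORITHMS

The main task is to estimate the sum (4) without computing its terms. An iteration has three parts. The nodes convert $F$ into delays, estimate $p$ by a coded exchange, and update $F$. Each iteration uses fresh randomness. We need the further parameters

$$\lambda=\frac1{32\Lambda\beta},\qquad g=\frac\Lambda\lambda,\qquad u=\frac{\eta^2}{4\Lambda L(g+1)},\qquad T=\frac{2\Lambda}u .$$

The numbers $h,g,T$ are integers, and $\eta\le\lambda$.

### A. Delay Assignment Algorithm (DA)

Divide each link $e$ into $h$ parallel *slots* $a=(e,j)$, $1\le j\le h$. Define the increment and the price of a slot by

$$d_a=e^{-\beta(F_e+2\delta)}\big(e^{\theta j}-e^{\theta(j-1)}\big),\qquad c_a=d_a+\eta/L.$$

The tail of the link draws independent variables $Y_a$ with $\Pr[Y_a=y]=\lambda(1-\lambda)^y$ for $y=0,1,\dots$. It assigns the positive integer delays

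$$\tau_a=\lceil c_a/u\rceil+\max(g-Y_a,0).$$

Because $c_a\ge\eta/L$,

$$c_a\le u\tau_a\le\Big(1+\frac{\eta}{4\Lambda}\Big)c_a. \tag{6}$$

A *bundle* for $w$ is a set $S$ of slots with net out-degree $h$ at $s$, $-h$ at $w$, and zero elsewhere. It defines a flow $f^S\in\mathcal P_w$, where $f^S_e$ is the number of its slots on $e$ divided by $h$. Write $c(S)$ and $\tau(S)$ for its total price and delay. Let $\sigma_e(S)$ be the sum of $d_a$ over its slots on $e$. Let $v_w$ be the least delay of a bundle for $w$, and call a bundle of this delay *shortest*.

**Lemma 3:** (a) Every bundle with $\tau(S)\le T$ satisfies $f^S\le F+3\delta$.

(b) Let $F$ be safe and let $S$ be a shortest bundle for $w$. Then $f^S$ is a response of $w$, and

$$|uv_w-\Phi_w(F)|\le\eta,\qquad v_w\le T,\qquad c(S)\le2\Lambda,\qquad\|\sigma(S)-q(F,f^S)\|_1\le\eta.$$

*Proof:* Put $b=\|q(F,0)\|_1\le me^{-2\Lambda}\le\eta/4$. The increments on a link increase with $j$. Hence, for every bundle $S$,

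$$\sigma(S)+q(F,0)-q(F,f^S)\ge0 \tag{7}$$

entrywise. The entries of this vector sum to $b+c(S)-H(F,f^S)$.

(a) By (6) and (7), $H(F,f^S)\le b+uT\le2\Lambda+1\le e^{\beta\delta}$. So $q_e(F,f^S)\le e^{\beta\delta}$ for each $e$, which is the claim.

(b) Let $f$ attain $\Phi_w=\Phi_w(F)$. On each link, fill the slots in order, fractionally, to a total of $hf_e$. This is a flow of value $h$ with unit slot capacities. On an interval of length $\theta\le1$, the chord of $e^y$ is at most $(1+\theta^2)e^y$. So the price of this flow is at most $(1+\theta^2)\Phi_w$. By integrality of minimum-cost flows, some bundle has no larger price. Now (6) and $\Phi_w\le\Lambda$ give

$$uv_w\le\Big(1+\frac\eta{4\Lambda}\Big)\Big(1+\frac{\eta}{16\Lambda^2}\Big)\Phi_w\le\Phi_w+\frac\eta2 .$$

For a shortest bundle $S$, it follows that

$$\Phi_w\le H(F,f^S)\le b+c(S)\le b+uv_w\le\Phi_w+3\eta/4 .$$

This proves all the assertions except the last. It also bounds the norm of the vector in (7) by $3\eta/4$. Adding $b$ gives the last assertion. $\square$

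Shortest bundles need not be unique. We do not try to make them unique, since the larger perturbations needed would spoil the linear dependence on $L$. It suffices that ties carry little of the price. Call a slot *forced* for $w$ if it lies in every shortest bundle for $w$. Call it *tied* if it lies in some but not all of them.

**Lemma 4:** If $F$ is safe, then for each $w$,
$$\mathbb E\sum_{a\text{ tied for }w}c_a\le5\lambda\Lambda.$$

*Proof:* Fix $a$ and condition on the other delays. If all bundles contain $a$, or none does, then $a$ is never tied. Otherwise there is a threshold $t$ such that $a$ is tied exactly when $\tau_a=t$ and forced exactly when $\tau_a<t$.

Suppose $t=\lceil c_a/u\rceil+g-y$ with $0\le y<g$. Then these two events have probabilities $\lambda(1-\lambda)^y$ and $(1-\lambda)^{y+1}$. If $t=\lceil c_a/u\rceil$, a tie has probability $(1-\lambda)^g\le e^{-\Lambda}$. No other threshold allows a tie. Thus

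$$\Pr[a\text{ tied}]\le2\lambda\Pr[a\text{ forced}]+e^{-\Lambda}.$$

By Lemma 3(b), only slots with $c_a\le2\Lambda$ can be tied, and the forced slots have total price at most $2\Lambda$. The expectation is therefore at most $4\lambda\Lambda+2\Lambda mhe^{-\Lambda}\le5\lambda\Lambda$. $\square$

### B. Coded Marginal Cost Exchange Protocol

Fix a prime field $\mathbb F$ with $e^\Lambda\le|\mathbb F|\le4e^\Lambda$. For each slot, its tail draws independent uniform column vectors $\alpha_a,\rho_a\in\mathbb F^h$. Link $(i,j)$ acts by the $h\times h$ matrix

$$\Gamma_{ij}=\sum_{a\text{ on }(i,j)}x^{\tau_a}\alpha_a\rho_a^{\mathsf T}$$

over the power series ring $\mathbb F[[x]]$. We write $[x^n]$ for a coefficient of a series and $\operatorname{ord}$ for its lowest exponent.

*Forward pass.* Each node $j$ computes, modulo $x^{2T+1}$, the matrix

$$M_j=\mathbf 1_{\{j=s\}}I+\sum_{i:(i,j)\in\mathcal E}M_i\Gamma_{ij}. \tag{8}$$

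All delays are positive, so $[x^n]M_i\Gamma_{ij}$ depends only on earlier coefficients of $M_i$. Node $i$ sends it to $j$ in step $n$. The pass therefore takes $O(Th^2)$ rounds, even on a network with cycles.

If some receiver finds $\operatorname{ord}\det M_w>T$, it *rejects*. Rejections are combined on the tree, and the current run stops. Otherwise each receiver can compute $x^TM_w^{-1}$ modulo $x^{T+1}$. Indeed, write $\det M_w=x^vy(x)$ with $v\le T$ and $y(0)\ne0$. Then $y$ is known modulo $x^{T+1}$, and $x^TM_w^{-1}=x^{T-v}y^{-1}\operatorname{adj}M_w$.

*Backward pass.* Each receiver chooses a scalar $\xi_w\in\mathbb F$. Each node $i$ computes, modulo $x^{T+1}$, the matrix

$$Z_i=\xi_i\,x^TM_i^{-1}+\sum_{j:(i,j)\in\mathcal E}\Gamma_{ij}Z_j, \tag{9}$$

where the first term is present only for $i\in\mathcal W$. Coefficients are passed upstream one at a time, again in $O(Th^2)$ rounds. For each slot $a$ on $(i,j)$, node $i$ then forms the *reading*

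$$\psi_a=[x^T]\ x^{\tau_a}\rho_a^{\mathsf T}Z_jM_i\alpha_a .$$

Recursion (9) replaces the $k$ marginal cost recursions of [1].

**Lemma 5:** Fix the delays.

(a) For every choice of coding vectors, $\operatorname{ord}\det M_w\ge v_w$.

(b) Suppose that $v_w\le T$ for all $w$. With probability at least $1-2kT/|\mathbb F|$ over the coding vectors, the following holds. We have $\operatorname{ord}\det M_w=v_w$ for all $w$. Moreover, there are $\chi_a(w)\in\mathbb F$, independent of the scalars $\xi$, such that

$$\psi_a=\sum_w\xi_w\chi_a(w).$$

Here $\chi_a(w)=1$ if $a$ is forced for $w$, and $\chi_a(w)=0$ if $a$ lies in no shortest bundle for $w$.

*Proof:* Replace each $x^{\tau_a}$ by a separate indeterminate $X_a$. Let $\Gamma$ be the block matrix $(\Gamma_{ij})$ and let $Q=(I-\Gamma)^{-1}$. By (8), $M_j=Q_{sj}$. Put $\Delta=\det(I-\Gamma)$, which has constant term 1, and $\Delta_w=\Delta\det M_w$. If $J_i$ is the block column selecting node $i$, the Schur complement formula gives

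$$\Delta_w=\pm\det\begin{pmatrix}I-\Gamma&J_w\\J_s^{\mathsf T}&0\end{pmatrix}.$$

Each $X_a$ enters this matrix through a term of rank at most one. So $\Delta_w$ has degree at most one in each $X_a$.

Introduce a variable $t_i$ for each node, and substitute $X_at_j/t_i$ for $X_a$ when $a$ is on $(i,j)$. This conjugates $\Gamma$ by a diagonal matrix. It fixes $\Delta$ and multiplies $M_w$ by $t_w/t_s$. Hence it multiplies $\Delta_w$ by $(t_w/t_s)^h$. Comparing powers of the $t_i$ shows that

$$\Delta_w=\sum_{S\text{ bundle for }w}A_S\prod_{a\in S}X_a, \tag{10}$$

where $A_S$ is a polynomial of degree at most $2|S|$ in the coding vectors. Setting $X_a=x^{\tau_a}$ proves (a).

Let $A(w)$ be the sum of $A_S$ over the shortest bundles for $w$. We claim that it is a nonzero polynomial. A shortest bundle $S_0$ has no cycle, so it is a union of $h$ slot-disjoint $s$–$w$ paths. On the $\ell$th path, set $\alpha_a$ and $\rho_a$ equal to the $\ell$th unit vector. Set all other coding vectors to zero. Then $\Gamma$ is nilpotent, and $M_w$ is diagonal with the path monomials as entries. Thus $\Delta_w=\prod_{a\in S_0}X_a$, and $A(w)=1$ at this point.

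The degree of $A(w)$ is at most $2T$. By the Schwartz–Zippel lemma, all $k$ values $A(w)$ are nonzero with the stated probability. Assume this from now on. Then $\operatorname{ord}\det M_w=v_w$.

Write $\partial_a=\partial/\partial X_a$. Jacobi's formula gives

$$\operatorname{tr}\big(M_w^{-1}X_a\partial_aM_w\big)=\frac{X_a\partial_a\Delta_w}{\Delta_w}-\frac{X_a\partial_a\Delta}{\Delta}. \tag{11}$$

Set $X_a=x^{\tau_a}$ after differentiating. The last fraction is a power series with no constant term. By (10), the right side is a power series with constant term

$$\chi_a(w)=\frac1{A(w)}\sum_{S\text{ shortest for }w,\ a\in S}A_S .$$

This equals 1 or 0 in the two stated cases.

For $a$ on $(i,j)$ we have $\partial_aM_w=M_i\alpha_a\rho_a^{\mathsf T}Q_{jw}$. So the left side of (11) equals $x^{\tau_a}\rho_a^{\mathsf T}Q_{jw}M_w^{-1}M_i\alpha_a$. The solution of (9) is $Z_j=\sum_w\xi_wx^TQ_{jw}M_w^{-1}$. Multiply (11) by $\xi_wx^T$, sum over $w$, and take the coefficient of $x^T$. This gives the formula for $\psi_a$. $\square$

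A single tie can add an arbitrary field element to a reading. We therefore use only whether a reading is zero.

*Estimation.* Each receiver sets $\omega_w=\exp(u\operatorname{ord}\det M_w)\in[1,e^{2\Lambda}]$. For each level $\ell=0,\dots,5\Lambda$, the network performs $400\Lambda/\lambda^2$ backward passes with the same code. In each pass, receiver $w$ independently takes part with probability $1-\exp(-\omega_w2^{-\ell})$. It chooses $\xi_w$ uniformly in $\mathbb F$ if it takes part, and sets $\xi_w=0$ otherwise.

For a slot $a$, let $\hat\pi_\ell$ be the fraction of nonzero readings at level $\ell$. Take the least $\ell$ with $\hat\pi_\ell\le0.8$, and put $\hat n_a=-2^\ell\ln(1-\hat\pi_\ell)$. If there is no such level, put $\hat n_a=0$. Finally, let $\hat p_e$ be $\sum_{a\text{ on }e}d_a\hat n_a$, rounded down to a multiple of $2^{-\Lambda}$.

A slot with $d_a>2\Lambda$ has $\tau_a>T$ and always reads zero. Hence each $\hat p_e$ has $O(\Lambda)$ bits.

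**Lemma 6:** Let $F$ be safe. For each $w$, choose a shortest bundle $S_w$ by a fixed rule, and define $p$ by (4) with the responses $f^{S_w}$. There is an event $\mathcal A$ of probability at least $1-e^{-\Lambda/2}$ on which no receiver rejects, and

$$\mathbb E\big[\mathbf 1_{\mathcal A}\,\beta\|\hat p-p\|_1\big]\le\Omega(F).$$

*Proof:* By Lemma 3(b), Lemma 5(b) applies. Condition on delays and coding vectors for which its conclusion holds. Let

$$n_a=\sum_{w:\chi_a(w)\ne0}\omega_w .$$

Either $n_a=0$ or $1\le n_a\le2^{5\Lambda}$. In the first case $\hat n_a=0$.

Consider the second case. In a pass at level $\ell$, some receiver with $\chi_a(w)\neq0$ takes part with probability $\pi_\ell=1-\exp(-n_a2^{-\ell})$. The reading is then uniform in $\mathbb F$, and otherwise it is zero. By Hoeffding's inequality [23], $\hat\pi_\ell$ is within $\lambda/28$ of its mean except with probability $2e^{-\Lambda}$. Since $1/|\mathbb F|\le\lambda/28$, we then have $|\hat\pi_\ell-\pi_\ell|\le\lambda/14$.

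Let $\mathcal A$ be the event that the conclusion of Lemma 5(b) and all these estimates hold. A union bound gives its probability.

On $\mathcal A$, the chosen level $\ell$ exists because $\pi_{5\Lambda}\le1-1/e$. Either $\ell=0$ or $\pi_{\ell-1}>0.75$, and in both cases $2^\ell\le2n_a$. The function $-\ln(1-y)$ has slope at most 7 on $[0,0.85]$. Therefore

$$|\hat n_a-n_a|\le\lambda n_a. \tag{12}$$

We compare $p$ with $\hat p$ through the vectors

$$\tilde p=\sum_w\omega_w\sigma(S_w),\qquad\bar p_e=\sum_{a\text{ on }e}d_an_a .$$

Write $\Omega=\Omega(F)\ge1$ and $\Phi_w=\Phi_w(F)$. On $\mathcal A$, Lemma 3(b) gives $|\omega_w-e^{\Phi_w}|\le2\eta e^{\Phi_w}$, and hence

$$\|\tilde p-p\|_1\le(\eta+4\eta\Lambda)\Omega\le5\lambda\Lambda\Omega,\qquad\|\tilde p\|_1\le4\Lambda\Omega .$$

If $a$ is not tied for $w$, then $\chi_a(w)\ne0$ exactly when $a\in S_w$. Thus

$$\|\bar p-\tilde p\|_1\le V:=\sum_w2e^{\Phi_w}\sum_{a\text{ tied for }w}c_a .$$

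Lemma 4 gives $\mathbb EV\le10\lambda\Lambda\Omega$. By (12),

$$\|\hat p-\bar p\|_1\le\lambda\|\bar p\|_1+m2^{-\Lambda}\le5\lambda\Lambda\Omega+V .$$

Adding the three errors gives $\mathbb E[\mathbf 1_{\mathcal A}\|\hat p-p\|_1]\le30\lambda\Lambda\Omega\le\Omega/\beta$. $\square$

### C. Subgraph Update Algorithm (SU)

A *run with budget $B$* starts from $F^0_e=1$ on all links. In iteration $t$, the nodes execute DA and the exchange protocol at $F^t$. They then set

$$G^t\in\arg\max_{G\in K_B}\langle\hat p,G\rangle,\qquad F^{t+1}=(1-\eta)F^t+\eta G^t. \tag{13}$$

The maximization is a fractional knapsack problem. Items $(e,n)$ with $\kappa_{en}=0$ are always taken. The others are taken in decreasing order of $\hat p_e/\kappa_{en}$ until the budget is used or no item remains.

These ratios are quotients of $O(\Lambda)$-bit integers, so $O(\Lambda)$ bisection steps isolate the critical ratio. In each step the source broadcasts a threshold, and the total weight above it is summed on the tree. All items at the critical ratio are taken to one common fraction. The update thus needs $\tilde O(L)$ rounds.

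After $t^*=h\Lambda$ iterations, the nodes execute DA and one more forward pass at $F^{t^*}$. The run *succeeds* if no receiver ever rejected. It then returns

$$\bar G=F^{t^*}-(1-\eta)^{t^*}.$$

By Lemmas 3(a) and 5(a), whenever the forward pass at $F^t$ is not rejected, $F^t+3\delta$ supports rate 1. So every accepted iterate is certified feasible up to slack, with no probability of error.

### D. Convergence of the Algorithms

**Lemma 7:** (a) If a run succeeds, then $\bar G\in K_B$ and $\bar G+4\delta$ supports rate 1.

(b) If $B$ is adequate, the run succeeds with probability at least $1-e^{-\Lambda/3}$.

*Proof:* (a) By (13), $\bar G$ is a convex combination of 0 and the vectors $G^t$, so it lies in $K_B$. Also $(1-\eta)^{t^*}\le e^{-\Lambda}\le\delta$. Hence $\bar G+4\delta\ge F^{t^*}+3\delta$, and the latter supports rate 1.

(b) Let $\mathcal B_t$ be the event that, for every $t'<t$, the vector $F^{t'}$ was safe and the event $\mathcal A$ of Lemma 6 occurred in iteration $t'$. Put $y_t=\mathbb E[\mathbf 1_{\mathcal B_t}\Omega(F^t)]$.

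By (2), $\Phi_w(F^0)\le me^{-2\Lambda}+1\le2$, so $y_0\le e^2k$. Conditioning on the past and applying Lemmas 2 and 6 gives

$$y_{t+1}\le(1-\eta)y_t+\eta e^8k .$$

Thus $y_t\le e^8k$ for all $t$. An unsafe vector has $\Omega>e^\Lambda$. By Markov's inequality, the probability that $\mathcal B_t$ holds and $F^t$ is unsafe is at most $ke^{8-\Lambda}$.

Counting the last forward pass as one more iteration, the run fails with probability at most

$$(t^*+1)\big(ke^{8-\Lambda}+e^{-\Lambda/2}\big)\le e^{-\Lambda/3}.\qquad\square$$

*Proof of Theorem 1:* The sum of all the $\kappa_{en}$ is an adequate budget with $O(\Lambda)$ bits. The source tries it first. If that run fails, the output is $r=0$ and $G=0$. Otherwise the source performs a binary search over smaller budgets, moving down after a success and up after a failure. The nodes retain the vector $\bar G$ from the least successful budget $B$.

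There are $O(\Lambda)$ runs. By Lemma 7(b), with probability at least $1-1/N$, every run with an adequate budget succeeds. In that case $B\le B_{\min}$.

The output is $r=1-\bar G_{ss'}$ together with the restriction $G$ of $\bar G$ to the original links. Take any set of original nodes that contains $s$ and omits a receiver. In the extended network, the only additional link leaving it is $(s,s')$. By Lemma 7(a), its original outgoing links have $(G+4\delta)$-capacity at least $r-4\delta$. There is at least one such link. Hence $G+8\delta$ supports $r$, and so does $G+\varepsilon$.

If $B\le B_{\min}$, then $\bar G\in K_B$ and (3) give

$$U(1)-U(r)+\sum_eD_e(G_e)\le B\le U(1)-\mathrm{OPT},$$

where the sum is over the original links. This is (1).

It remains to count rounds. We have $h=\tilde O(\varepsilon^{-2})$, $g=\tilde O(\varepsilon^{-1})$ and $T=8\Lambda^2h^2L(g+1)=\tilde O(L\varepsilon^{-5})$. A pass takes $O(Th^2)=\tilde O(L\varepsilon^{-9})$ rounds. An iteration has $\tilde O(\varepsilon^{-2})$ passes, and all the runs together have $\tilde O(\varepsilon^{-2})$ iterations. The total is $\tilde O(L\varepsilon^{-13})$. $\square$

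## V. LOWER BOUNDS ON CONTROL TRAFFIC

We now show that the form of Theorem 1 is necessary. A *capacity instance* has $U(r)=r$, and each $D_e$ is zero up to a capacity and infinite beyond it. Its optimum is the multicast capacity, truncated at 1.

The factor $L$ cannot be avoided. On a path of $L$ links whose last capacity is either 0 or 1, the source needs $L-1$ rounds to choose its rate. The next theorem concerns the slack.

**Theorem 2:** There is a constant $c>0$ such that the following hold for all large $k$. Both statements concern capacity instances with at most $k$ receivers and algorithms that succeed with probability at least $2/3$.

(a) Let $0\le\varepsilon<1/(k(k+1))$. Suppose an algorithm outputs $(r,G)$ satisfying (1), with $G+\varepsilon$ supporting $r$. Then in the worst case it sends $\Omega(k/\log k)$ bits over some link, even for $L=4$ and $N=O(k)$.

(b) Let $0\le\varepsilon\le c/\log k$. Suppose an algorithm outputs $(r,G)$ satisfying (1), with $(1+\varepsilon)G$ supporting $r$. Then in the worst case it sends $\Omega(k/\log^2k)$ bits over some link, even for $L=5$ and $\log N=O(\log^2k)$.

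Part (a) covers exact optimization, and shows that polynomial dependence on $1/\varepsilon$ is needed. On the networks of part (b), Theorem 1 achieves additive slack $c/\log k$ with only $\operatorname{polylog}k$ bits per link.

*Proof:* Notation in this proof is local, and $\Omega(\cdot)$ has its asymptotic meaning. In the set disjointness problem, Alice holds $x\in\{0,1\}^k$ and Bob holds $y\in\{0,1\}^k$. Deciding with probability $2/3$ whether some $i$ has $x_i=y_i=1$ requires $\Omega(k)$ bits [24]. We may assume $y\ne0$. We use the usual simulation across a small cut; see, for example, [25].

Both constructions use fixed sets $S_1,\dots,S_k\subseteq\{1,\dots,n\}$. Alice's part of the network contains $s$ and nodes $v_1,\dots,v_n$. Bob's part consists of nodes $v'_1,\dots,v'_n$ and $w_1,\dots,w_k$. There are links $(v_j,v_j')$ for all $j$, and links $(v_j',w_i)$ for $j\in S_i$. All these links have capacity 1. Node $w_i$ is a receiver exactly when $y_i=1$.

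Only the $n$ links $(v_j,v'_j)$ join the two parts. So if the output rate decides disjointness, one of them carries $\Omega(k/n)$ bits.

(a) Take distinct sets of equal size, with $n=O(\log k)$. Alice adds nodes $u_0,\dots,u_k$, each fed from $s$ by a link of capacity $1/(k+1)$. Put $x_0=0$. If $x_l=0$, she joins $u_l$ to every $v_j$. If $x_l=1$, she joins it only to the $v_j$ with $j\notin S_l$. These links have capacity 1.

Node $u_l$ reaches $w_i$ unless $l=i$ and $x_i=1$. For disjoint inputs, (1) therefore forces $r=1$. For intersecting inputs, (1) forces $G$ to respect the capacities, so $r\le k\big(\tfrac1{k+1}+\varepsilon\big)<1$.

(b) The construction is in the spirit of the Ruzsa–Szemerédi graphs of [26]. Let $t=\Theta(\log k)$ be a multiple of 4 with $ke^{-2t/5}\le1/2$. Put $d=t^2$ and $n=2d$. Choose sets with $|S_i|=d$ and $|S_i\cap S_l|\le0.6d$ for $i\neq l$. Random sets have this property with positive probability. Indeed, a given pair fails with probability at most $e^{-d/50}$, by Hoeffding's inequality for sampling without replacement [23].

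For each $A\subseteq\{1,\dots,n\}$, Alice adds nodes $u_A$ and $u'_A$. Measure rates in units of $2^{-n}\cdot2/d$. Her links are:

- $(s,u_A)$, with capacity $d/2$ units;
- $(u'_A,v_j)$ for $j\in A$, with capacity one unit;
- $(u_A,u'_{A'})$, with capacity equal to the full rate, whenever $|A'\cap S_l|\le|A\cap S_l|$ for all $l$ with $x_l=1$.

The capacities leaving $s$ sum to the full rate 1. Let $V=\sum_A\min(d/2,|A\cap S_i|)$. This number does not depend on $i$, and $V\le2^nt^2/2$.

*Case 1: $x_i=1$.* Delete the links $(s,u_A)$ with $|A\cap S_i|>d/2$. Also delete the links $(u'_A,v_j)$ with $|A\cap S_i|\le d/2$ and $j\in A\cap S_i$. No link $(u_A,u'_{A'})$ increases the intersection with $S_i$, so this separates $s$ from $w_i$. The maximum flow to $w_i$ is therefore at most $V$ units.

*Case 2: $x_i=0$.* First send $\min(d/2,|A\cap S_i|)$ units through each link $(u_A,u'_A)$, for a total of $V$. We now augment this flow.

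Let $\mathcal C(a,b)$ be the class of sets $A$ with $|A\cap S_i|=d/2+a$ and $|A\setminus S_i|=d/2+b$. By Stirling's formula, there is an absolute constant $c_1>0$ such that $|\mathcal C(a,b)|\ge c_12^n/t^2$ whenever $|a|,|b|\le5t$ and $t$ is large.

Take integers $a\in[-3t/4,-t/4]$ and $b\in[0,t]$. Each $u_A$ with $A\in\mathcal C(a,b)$ has at least $t/4$ units of unused supply. Each $u'_{A'}$ with $A'\in\mathcal C(a+t,b-5t)$ has at least $t/4$ units of unused capacity toward $w_i$.

Consider all pairs $(A,A')$ from these two classes in which $A'$ is obtained from $A$ by adding $t$ elements of $S_i$ and deleting a set $J$ of $5t$ elements outside $S_i$. Spread $(t/4)\,c_12^n/t^2$ units evenly over these pairs. By symmetry, no node is assigned more than $t/4$ units.

For a uniformly random pair, $J$ is a uniform $5t$-subset of the complement of $S_i$. Each other set $S_l$ occupies at least $0.4$ of that complement. Hence

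$$\Pr[|J\cap S_l|<t]\le e^{-2(0.2)^2\cdot5t}=e^{-2t/5}.$$

So at least half of the pairs have $|J\cap S_l|\ge t$ for every $l\ne i$. Such pairs satisfy $|A'\cap S_l|\le|A\cap S_l|$ for every $l\ne i$, and are therefore links. Keep the flow on these pairs.

There are at least $t^2/2$ choices of $(a,b)$, and different choices use different nodes $u_A$ and $u'_{A'}$. The flow thus increases by at least $c_1t2^n/16$ units. The maximum flow to $w_i$ is at least $(1+c_1/(8t))V$.

It follows that disjoint inputs force $r\ge(1+c_1/(8t))V$ units, while intersecting inputs force $r\le(1+\varepsilon)V$ units. These ranges are disjoint when $\varepsilon<c_1/(8t)$. This holds for a small enough $c$, and $n=O(\log^2k)$. $\square$

## VI. CONCLUSION

We have shown that the receivers of a coded multicast session can share control messages as well as data packets. In synchronous directed networks with convex costs of bounded precision, joint congestion control and subgraph selection can be solved to additive slack $\varepsilon$, against all schemes of mean path length at most $L$, in $\tilde O(L/\varepsilon^{13})$ rounds of short messages. The bound holds for any number of receivers. For exact solutions or small multiplicative slack, traffic nearly linear in the number of receivers is unavoidable.

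The upper bound is asymptotic. Its exponent and logarithmic factors are too large for direct use, and we have not tried to optimize them. The best exponent of $1/\varepsilon$ remains open, as does the existence of an asynchronous version with no network-wide coordination.
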